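# The Memory Needed for Model-Based Recognition of Random 3-D Point Objects

Claude

*Autonomous unpublished manuscript*

**Abstract:** Moses and Ullman showed that a scheme for recognizing general 3-D objects from single views must depend on the objects it has learned. We determine how large this dependence has to be. The *memory* of a scheme is the logarithm of the number of different recognition functions it can produce. Consider $k$ objects of $n\ge10$ labelled points, drawn independently from an isotropic Gaussian distribution around any prototype and seen in noise-free scaled orthographic projection. For each fixed $0<s<1$ we find the least memory needed to identify every one of them from a fraction $s$ of the viewing directions. The answer is exact up to a factor $1+o(1)$ as $k\to\infty$, uniformly in $n$.

For $s\ge1/\sqrt3$ the answer is $\frac12k\log_2k$ bits. The same holds for error-free recognition, provided that $n\to\infty$. Thus errors on up to 42% of the views save nothing to first order. For smaller $s$ the coefficient $\frac12$ decreases with $n/\log k$, by an explicit formula, to $s^2/(1-s^2)$. If the objects are arbitrary rather than random, no finite memory suffices for error-free recognition, even for pairs of objects with no common view.

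## 1 Introduction

A recognition system must give the same answer for very different images of one object. An invariant would achieve this without any knowledge of the objects that are to be told apart. Moses & Ullman (1991), and independently Burns *et al.* (1993) and Clemens & Jacobs (1991), proved that general 3-D point sets have no nontrivial invariant.

Moses and Ullman expressed this in terms of *recognition schemes*. A scheme receives a set of objects, which we call a *library*, and returns a function on images. It is *non model-based* if it always returns the same function. They showed that such a scheme cannot discriminate between objects, even near a single prototype. Under a stability assumption, it cannot do so even if it may err on about 14% of the views. They concluded that the dependence on the library must be strong. Their theorems, however, exclude only schemes with one function. In this paper we find how many functions are needed.

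An *object* is an $n\times3$ matrix $X$ whose rows are labelled points. A *view* of $X$ is a matrix $\lambda XR+\mathbf 1t^T$, where $\lambda>0$, $t\in\mathbb R^2$, and $R$ is a $3\times2$ matrix with orthonormal columns. Its *direction* is a unit vector $u$ orthogonal to these columns. We write $P_u=I-uu^T$, and $\mu$ for the uniform probability measure on directions. A *recognition function* is a real Borel function on images. It is *consistent* on an object if it has one value on all its views.

A function *identifies* the library $X_1,\dots,X_k$ with *accuracy* $s$ if there are distinct values $v_1,\dots,v_k$ such that, for each $i$, it returns $v_i$ on the views of $X_i$ from a set of directions of measure at least $s$. For $s=1$ we require consistency. The scheme is free to choose the values.

The *memory* of a scheme is the logarithm of the number of functions it can return. A non model-based scheme has memory zero. Anything fixed before the library is seen costs nothing, and computation is unrestricted. We use natural logarithms; the formulas for memory give bits when read in base 2.

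A *random library* consists of $k$ independent objects $X_0+\sigma G$, where the prototype $X_0$ and $\sigma>0$ are arbitrary and $G$ has independent standard normal entries. Let $B(k,n,s)$ be the least memory of a scheme that, with probability at least $\frac12$, identifies a random library with accuracy $s$. Define

$$
h(k,n,s)=\begin{cases}
\frac12\log k, & s\ge\frac1{\sqrt3},\\[4pt]
\frac12\log k+\frac n2\log\left(\frac{3\sqrt3}{2}\,s(1-s^2)\right), & s<\frac1{\sqrt3},\quad k^{2/n}\ge\frac1{3s^2},\\[4pt]
\frac n2\log\dfrac{1-s^2}{1-s^2k^{2/n}}, & s<\frac1{\sqrt3},\quad k^{2/n}\le\frac1{3s^2}.
\end{cases}
$$

Our main result (Claims 3 and 4) is that, for fixed $0<s<1$ and all $n\ge10$,

$$
h(k,n,s)-O\big(\sqrt{\log k}\big)\ \le\ \frac{B(k,n,s)}k\ \le\ h(k,n,s)+O(\log\log k).\tag{1}
$$

For $s=1$ the upper bound has the additional term $3\log k/(2n-16)$. Throughout, $C$ and the implied constants depend only on $s$, and $k$ is large in terms of $s$. The main term $h$ always has order $\log k$.

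Earlier space bounds in vision concern particular representations. Clemens & Jacobs (1991) showed that a model must occupy a two-dimensional surface in a single index space, and Jacobs (1997) represented its affine views by a pair of lines in two spaces. Basri & Moses (1999) gave tests for the classes in which invariants suffice for identification. We know of no earlier quantitative memory bound for this problem that applies to all schemes.

The closest work in information theory is that of Westover & O'Sullivan (2008) and Tuncel (2009), who relate storage to the number of identifiable patterns. There each pattern is compressed separately, the observation channel is fixed and memoryless, and $k$ is exponential in $n$. Here the library may be encoded jointly, $n$ and $k$ are unrelated, and the scheme may choose for each object which directions to give up. That choice is the source of the threshold $1/\sqrt3$.

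Several ideas in the proofs are borrowed. Counting the libraries served by one function is the standard argument for perfect hashing (see Fredman & Komlós 1984). Using the contact points of an extremal ellipsoid in the Brascamp–Lieb inequality is due to Ball (1991). Liu *et al.* (2016) apply that inequality to Gaussian samples of typical covariance in order to bound common randomness. Our construction combines the linear combination method of Ullman & Basri (1991) with random coding, and its saving of $\log k$ per object parallels the binning of Wyner & Ziv (1976).

Section 2 treats consistent functions, for which the lower bounds are short. Section 3 gives the lower bound when errors are allowed, and Section 4 gives the matching scheme.

## 2 Consistent recognition with finitely many functions

### 2.1 Arbitrary libraries

Two objects with a common view cannot be separated by a function consistent on both. One might hope that finitely many functions could handle all the other pairs. The following claim rules this out, and it is our reason for turning to random libraries.

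**Claim 1:** Let $n\ge7$. For every finite family of functions and every nonempty open set of objects, the set contains two objects with no common view that no member of the family identifies with accuracy 1.

**Proof:** Write an object as its three columns $(x,y,z)$. The open set contains products $A_1\times A_2\times A_3$ of arbitrarily large finite sets of columns. Choose these generically, so that $\mathbf 1$ and any six of the columns are linearly independent.

Colour each object of the product by the set of functions in the family that are consistent on it. There are finitely many colours. By the product Ramsey theorem (Graham *et al.* 1990), if the $A_i$ are large enough then some box $\{x,x'\}\times\{y,y'\}\times\{z,z'\}$ has a single colour.

The objects $(x,y,z)$ and $(x',y',z')$ have no common view, since the spans of $\mathbf 1,x,y,z$ and of $\mathbf 1,x',y',z'$ meet only in the multiples of $\mathbf 1$. A member of the family that is consistent on them is consistent on all of

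$$(x,y,z),\quad(x',y,z),\quad(x',y',z),\quad(x',y',z').$$

Neighbours in this list share a view along a coordinate axis. As in the reachability argument of Moses and Ullman, the function has the same value at both ends. □

### 2.2 Random libraries

Both remaining lower bounds estimate an integral over the libraries identified by one function $f$. Each such library is also identified by $\lfloor Mf\rfloor$ for all large $M$. By Fatou's lemma we may therefore assume that $f$ is integer valued.

**Claim 2:** Let $k$ objects be drawn independently from any distribution under which the three columns are independent. A scheme that identifies them with accuracy 1, with probability at least $p$, has at least $p\,k^{k/2}$ functions.

**Proof:** Fix $f$. Let $q_{v1},q_{v2},q_{v3}$ be the probabilities that $f$ returns $v$ on the projections of a random object along the three axes, and let $q_v$ be their mean. Then $\sum_vq_v=1$.

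Each of the three events depends on a different pair of columns. By the inequality of Loomis & Whitney (1949), which for product measures follows from two applications of Cauchy–Schwarz, their intersection has probability at most $(q_{v1}q_{v2}q_{v3})^{1/2}\le q_v^{3/2}$.

For distinct $v_1,\dots,v_k$ we have $\sum_iq_{v_i}\le1$, and hence $\prod_iq_{v_i}\le k^{-k}$. The probability that $f$ identifies the library is therefore at most

$$\sum_{v_1,\dots,v_k\ \mathrm{distinct}}\ \prod_iq_{v_i}^{3/2}\ \le\ k^{-k/2}\Big(\sum_vq_v\Big)^k=k^{-k/2}.$$

Now sum over the functions of the scheme. □

The argument extends to the grey level model of Moses and Ullman, in which each point is a Lambertian patch. Attach to each column the corresponding components of the vectors (albedo times normal), and assume that the three enlarged columns are independent. The view along $z$ under light along $x$ depends on only two of them, and so do its cyclic shifts. Claim 2 therefore holds for functions that are consistent under changes of both viewpoint and illumination.

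## 3 Schemes that are allowed to err

### 3.1 An extremal form of the bound

For $\tau\ge1$ put

$$\Psi_s(\tau)=\max_{1\le m\le\tau}\ m^2\Big(m+\frac{\tau-m}{s^2}\Big).$$

The maximum is attained at the point of $[1,\tau]$ nearest to $2\tau/(3(1-s^2))$. For $s\ge1/\sqrt3$ this is $m=\tau$. Let $r=\min(s,1/\sqrt3)$, and for $\kappa\ge1$ define

$$
(m,\tau)=\begin{cases}\Big(1,\ \dfrac{1-r^2}{1-r^2\kappa}\Big),&\kappa\le\frac1{3r^2},\\[8pt]
\Big(r\sqrt{3\kappa},\ \frac32(1-r^2)\,r\sqrt{3\kappa}\Big),&\kappa\ge\frac1{3r^2}.\end{cases}\tag{2}
$$

Substitution shows that this $m$ is the maximizer for this $\tau$, that

$$\Psi_s(\tau)=\kappa\tau,\tag{3}$$

and that $h(k,n,s)=\frac n2\log\tau$ when $\kappa=k^{2/n}$. Since $\Psi_s(\tau)\ge\tau^3$, we have $h\le\frac12\log k$.

The following picture motivates (3). Suppose a stored description locates each point up to an error of covariance $J^{-1}$, where $J\succeq I$. It carries information $\frac n2\log\det J$. Of this, $\frac n2\log u^TJu$ concerns depth along $u$ and cannot be checked from that direction. The rest must reach $\log k$ if the object is to be singled out. We will see that $\Psi_s(\tau)$ is the largest value of $\det J$ for which $u^TJu\le\tau$ on a fraction $s$ of the directions.

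### 3.2 The lower bound

**Claim 3:** For fixed $0<s\le1$ and every $n$, $X_0$ and $\sigma$,

$$B(k,n,s)\ge k\big(h(k,n,s)-O(\sqrt{\log k})\big).$$

**Proof:** Choose a camera for each direction $u$ in a Borel way, and let $f_u(X)$ be the value of $f$ on the resulting view. We use only the fact that $f_u(X)$ is a Borel function of $(u,XP_u)$. This property is preserved by the substitution $X=X_0+\sigma G$, so we may assume that $X$ has the standard Gaussian law $\gamma$. Put

$$L=\log k,\qquad h=h(k,n,s),\qquad\omega(X)=\|X^TX-nI\|_F,\qquad\delta=4\sqrt{L/n}.$$

Let $q_v$ be the probability that $f_u(X)=v$ for random $X$ and $u$. Let $C_v$ be the set of objects with $\mu\{u:f_u(X)=v\}\ge s$. In Appendix 1 we prove that

$$\int_{C_v}e^{-\delta\omega}\,d\gamma\ \le\ L^{14}e^{-h}\,q_v\,(1+kq_v)^{1/2}.\tag{4}$$

For distinct $v_1,\dots,v_k$ we have $\prod_i(1+kq_{v_i})^{1/2}\le e^{k/2}$. Multiplying (4) over $i$ and summing over all such tuples gives

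$$E\Big[\mathbf 1\{f\text{ identifies the library}\}\ e^{-\delta\sum_i\omega(X_i)}\Big]\le\big(L^{14}e^{1/2-h}\big)^k.$$

Since $E\omega^2=12n$, Markov's inequality gives $\sum_i\omega(X_i)\le16k\sqrt n$ with probability at least $\frac34$. Suppose a scheme of memory $B$ succeeds with probability at least $\frac12$. Both events then occur with probability at least $\frac14$. Summing over the functions of the scheme, we obtain

$$\tfrac14e^{-64k\sqrt L}\le e^B\big(L^{14}e^{1/2-h}\big)^k.$$

Taking logarithms proves the claim. □

The proof shows that the bound holds even if the function is told the viewing direction and the true scale.

## 4 A scheme that attains the bound

Apart from translation, the columns of every view of an object lie in one three-dimensional space (Ullman & Basri 1991). Our scheme stores a coarse approximation of this space, taken from a fixed list. When $s<1/\sqrt3$ the approximation is made more precise along one axis of the object, and it serves the band of directions roughly perpendicular to that axis.

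**Claim 4:** Fix $0<s\le1$ and let $n\ge10$. There is a scheme that identifies a random library with accuracy $s$, with probability $1-o(1)$. Its memory per object is at most $h(k,n,s)+O(\log\log k)$ if $s<1$, and at most

$$\Big(\frac12+\frac3{2n-16}\Big)\log k+O(\log\log k)$$

if $s=1$. Its functions are invariant under invertible affine maps of the image plane.

**Proof:** Put $L=\log k$, $\nu=\min(n-7,\lceil L^2\rceil)$ and $N=\nu+3$. Then $\nu\ge3$ and $N\le n-4$. Choose an $n\times N$ matrix $A$ with orthonormal columns orthogonal to $\mathbf 1$ and to the columns of $X_0$.

For a random object, $H=A^TX/\sigma$ is a standard Gaussian $N\times3$ matrix. Let $W$ be its column space. If $Y$ is a view from direction $u$, the columns of $A^TY$ span the plane $E_u=H(u^\perp)\subset W$. Our functions depend on $Y$ only through this plane, which gives the affine invariance. For fixed $u$ the plane is uniformly distributed.

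For subspaces $E,V\subset\mathbb R^N$, let $S(E,V)$ be the quadratic form $\mathrm{dist}(y,V)^2$ restricted to $y\in E$. Let $0<a\le b\le1$. A plane $E$ *matches* a three-dimensional space $V$ with *tolerance* $(a,b)$ if the smaller eigenvalue of $S(E,V)$ is at most $a$ and the larger is at most $b$. Appendix 2 proves three estimates.

- **(i)** A uniformly random plane matches a fixed $V$ with probability at most $C\nu^3(b/a)^{1/2}(ab)^{\nu/2}$.
- **(ii)** A uniformly random $W$ contains a plane matching a fixed $V$ with tolerance $(b,b)$ with probability at most $C\nu^{9/2}b^{\nu-1}$.
- **(iii)** For fixed $W$ and a form $0\prec K\preceq I$ on $W$, a uniformly random $V$ satisfies $S(W,V)\preceq K$ with probability at least $C^{-1}\nu^{-3/2}(\det K)^{\nu/2}$.

We use two lists of independent uniformly random three-dimensional subspaces of $\mathbb R^N$. A coarse list serves most objects, and a fine list serves the rest. Put $k'=kL^{13}$.

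*The coarse list for $s<1$.* Take $(m,\tau)$ from (2) with $\kappa=(k')^{2/\nu}$, and set

$$j=m+\frac{\tau-m}{s^2},\qquad s_1=s+L^{-2},\qquad a=\frac{1-s_1^2}{j}+\frac{s_1^2}{m},\qquad b=\frac1m.$$

Then $j\ge m\ge1$, and $jm^2=\kappa\tau$ by (3). With $s$ in place of $s_1$, the product $ab$ would equal $\tau/(jm^2)=1/\kappa$. Hence $ab\le(s_1/s)^2/\kappa$. Also $s^2b\le a\le b$ and $(s_1/s)^\nu\le C$. The probability in (i) is thus at most $CL^6/k'=C/(kL^7)$.

Write the singular value decomposition of $H$ as $He_i=g_io_i$, with $g_1\ge g_2\ge g_3>0$. Let $K=\mathrm{diag}(1/j,1/m,1/m)$ in the basis $o_1,o_2,o_3$ of $W$. We say that $V$ *fits* the object if $S(W,V)\preceq K$.

For $u=\sum u_ie_i$, the unit normal $w$ of $E_u$ in $W$ has coordinates proportional to $u_i/g_i$. Since $g_1$ is largest, $|w_1|\le|u_1|$. The restriction of $K$ to $E_u$ has eigenvalues $(1-w_1^2)/j+w_1^2/m$ and $1/m$. A space that fits therefore matches $E_u$ with tolerance $(a,b)$ whenever $|u_1|\le s_1$. These directions have measure $s_1$.

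Let the coarse list have $M=\lceil L^4(\det K)^{-\nu/2}\rceil$ entries, and assign to each object the first entry that fits it. Call an object *exceptional* if no entry fits it, or if the directions in which it matches an entry assigned to another object have measure greater than $L^{-2}$.

By (iii), the first event has probability at most $e^{-L/C}$. Given the list, the entries assigned to the other objects are independent of this object. The measure in the second event therefore has expectation at most $CL^{-7}$. So an object is exceptional with probability at most $CL^{-4}$.

We have $(\det K)^{-\nu/2}=k'e^{h(k',\nu,s)}$. Appendix 2 shows that

$$h(k',\nu,s)\le h(k,n,s)+O(\log L).\tag{5}$$

Hence $\log(M/k)\le h(k,n,s)+O(\log L)$.

*The coarse list for $s=1$.* Take $a=b=(k')^{-1/(\nu-1)}$ and $K=bI$, with $M$ and the assignment defined as before. A space that fits now matches every view. Call an object exceptional if no entry fits it, or if any of its views matches an entry assigned to another object. By (ii) and (iii), this has probability at most $CL^{-4}$. In this case

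$$\log(M/k)=\Big(\frac12+\frac3{2(\nu-1)}\Big)L+O(\log L),$$

and either $\nu-1=n-8$ or $L/(\nu-1)=O(1)$.

*The fine list.* Take $b_0=k^{-4/(\nu-1)}$, tolerance $(b_0,b_0)$, the form $b_0I$, and $k^{10}$ entries. By (iii) and $\nu\ge3$, an entry fits with probability at least $C^{-1}L^{-3}k^{-9}$. So with probability $1-o(1)$ every object is assigned a first fitting entry, which matches all its views. By (ii), the probability that any view of any object matches the fine entry of another object is at most $CL^9k^{-2}$.

*The recognition function.* The scheme stores two unordered sets: the fine entries of the exceptional objects, and the coarse entries of the others. Give all entries of the two lists distinct positive numbers. The function returns the number of the first stored fine entry that matches the image. If there is none, it returns the number of the first stored coarse entry that matches. In all other cases it returns 0.

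With probability $1-o(1)$, the fine list has the two properties just stated and at most $k/L$ objects are exceptional. If this fails, the scheme returns a constant function. If it holds, every exceptional object receives its fine entry from all views. Every other object receives its coarse entry on directions of measure at least $s_1-L^{-2}=s$, or from all views if $s=1$. These values are distinct, because no two objects share a fine entry, and two objects sharing a coarse entry are both exceptional.

The number of functions is at most

$$(eM/k)^k\,(k^{10}+1)^{k/L}=\exp\big(k\log(M/k)+O(k)\big).$$

Finally, fix a pair of lists for which the probability of success is at least its average. These lists do not depend on the library. □

## 5 Conclusion

We have measured how much a recognition function must depend on the objects it identifies.

- For arbitrary objects of at least seven points, consistent recognition is impossible with any finite memory, even for pairs with no common view.
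- For $k$ Gaussian objects around a prototype, consistent recognition with probability $\frac12$ requires at least $\frac12k^{k/2}$ different functions. The corresponding memory, $\frac12k\log k$, is asymptotically sufficient when $k$ and $n$ both tend to infinity.
- For fixed accuracy $0<s<1$ and $n\ge10$, the least memory for such objects is $(1+o(1))\,k\,h(k,n,s)$. The coefficient of $k\log k$ is $\frac12$ for all such $n$ exactly when the permitted error rate is at most $1-1/\sqrt3\approx42.3\%$. At higher error rates it is still $\frac12$ if $n=o(\log k)$, and it tends to $s^2/(1-s^2)$ if $n/\log k\to\infty$.

The lower bounds also apply to unlabelled images, since a function is free to ignore the labels. The construction uses labelled points and exact coordinates, and we make no claim about its running time. For $s=1$ and bounded $n$, our bounds on the memory per object differ by a term of order $(\log k)/n$. We do not know whether this term is necessary.

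## Appendix 1

Here we prove inequality (4). Fix $\tau>1$. For a finite set $U$ of directions define

$$\Delta(U)=\sup\{\det J:\ J=J^T\succeq I,\ \ u^TJu\le\tau\text{ for all }u\in U\}.$$

We state three claims, deduce (4) from them, and then prove them.

**Claim 5:** If $J\succeq I$ and $\mu\{u:u^TJu\le\tau\}\ge s>0$, then $\det J\le\Psi_s(\tau)$.

**Claim 6:** Let $\Delta=\Delta(\{u_1,\dots,u_d\})$ be finite and let $\delta\ge2\sqrt{\log\Delta}$. For each $i$, let $F_i$ be a Borel set of objects, determined by $XP_{u_i}$, with $\gamma(F_i)\le q$. Then

$$\int_{\bigcap F_i}e^{-\delta\omega}\,d\gamma\le\tau^{-n/2}\,q\,\big(1+q(\Delta/\tau)^{n/2}\big)^{1/2}.$$

**Claim 7:** Let $\epsilon$ be sufficiently small in terms of $s$, let $T=\lceil\epsilon^{-2}\rceil$, and let $\Omega$ be a Borel set of directions with $\mu(\Omega)\ge s-\epsilon$. With probability at least $T^{-6}$, six independent uniform directions all lie in $\Omega$ and satisfy $\Delta(\{u_1,\dots,u_6\})\le\Psi_{s-2\epsilon}(\tau)$.

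To deduce (4), take $\tau$ from (2) with $\kappa=k^{2/n}$, and put $\epsilon=1/L$ and $\Delta_0=\Psi_{s-2\epsilon}(\tau)$. The factor $m+(\tau-m)/s^2$ in the definition of $\Psi_s$ is at least $\tau$. Replacing $s$ by $s-2\epsilon$ increases it by at most $C\epsilon(\tau-1)$. Therefore

$$\Delta_0/\Psi_s(\tau)\le1+C\epsilon(1-1/\tau)\le\tau^{C\epsilon}.$$

By (3) and $\tau^{n/2}=e^h\le\sqrt k$, it follows that $(\Delta_0/\tau)^{n/2}\le Ck$ and $n\log\Delta_0\le4L$. In particular $\delta=4\sqrt{L/n}\ge2\sqrt{\log\Delta_0}$.

Fix $v$, and call a direction $u$ *light* if $\gamma\{f_u=v\}\le q_v/\epsilon$. The other directions have measure at most $\epsilon$. For each $X\in C_v$, Claim 7 thus applies to the set of light directions with $f_u(X)=v$. Multiply its conclusion by $e^{-\delta\omega(X)}$, integrate over $C_v$, and exchange the order of integration. For each six-tuple of light directions with $\Delta\le\Delta_0$, apply Claim 6 with $F_i=\{f_{u_i}=v\}$. The result is

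$$T^{-6}\int_{C_v}e^{-\delta\omega}\,d\gamma\le e^{-h}\,Lq_v\,(1+CkLq_v)^{1/2}.$$

Since $T^6\le CL^{12}$, this gives (4) for large $k$.

**Proof of 5:** Use coordinates in which $J$ is diagonal, with entries $j_1\ge j_2\ge j_3\ge1$. If $j_1\le\tau$ then $\det J\le\tau^3\le\Psi_s(\tau)$. So assume $j_1>\tau$. Since $s>0$, we then have $j_3<\tau$.

Suppose first that $j_2\le\tau$. Write $u=(z,\sqrt{1-z^2}\cos\theta,\sqrt{1-z^2}\sin\theta)$. Under $\mu$, the variables $|z|\in[0,1]$ and $\theta$ are uniform and independent. With $m(\theta)=j_2\cos^2\theta+j_3\sin^2\theta$, the condition $u^TJu\le\tau$ reads

$$|z|\le\sqrt{\frac{\tau-m(\theta)}{j_1-m(\theta)}}.$$

The right side is a concave function of $m(\theta)$, whose mean is $m=(j_2+j_3)/2\in[1,\tau]$. Jensen's inequality gives $s^2\le(\tau-m)/(j_1-m)$, that is, $j_1\le m+(\tau-m)/s^2$. Hence $\det J\le m^2j_1\le\Psi_s(\tau)$.

Suppose now that $j_2>\tau$. Put $d=\tau-j_3$, $a=d/(j_1-j_3)$ and $b=d/(j_2-j_3)$, so that $0<a,b<1$. The condition becomes $u_1^2/a+u_2^2/b\le1$. This set has measure $\sqrt{ab}\,\Phi(a,b)$, where

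$$\Phi(a,b)=\frac1{2\pi}\int_{x^2+y^2\le1}\frac{dx\,dy}{\sqrt{1-ax^2-by^2}}.$$

On $[0,1]^2$ the function $\Phi$ is symmetric, convex, and increasing in each variable. The point $(a,1+ab-a)$ lies on the segment from $(ab,1)$ to $(1,ab)$, and $b\le1+ab-a$. Therefore $\Phi(a,b)\le\Phi(ab,1)$.

It follows that $J'=\mathrm{diag}(j_3+d/(ab),\ \tau,\ j_3)$ also satisfies the hypothesis. It falls under the previous case, and

$$\det J'-\det J=j_3^2\,d\,(1/a-1)(1/b-1)\ge0.\qquad\square$$

**Proof of 6:** We use the geometric Brascamp–Lieb inequality (see Barthe 1998) in Gaussian form. Let $Z$ be a standard Gaussian vector, and let $Q_i$ be orthogonal projections and $c_i>0$ with $\sum c_iQ_i\preceq I$. Then, for nonnegative Borel functions $g_i$,

$$E\prod_ig_i(Q_iZ)^{c_i}\le\prod_i\big(Eg_i(Q_iZ)\big)^{c_i}.\tag{6}$$

The usual statement has $\sum c_iQ_i=I$. Ours follows by adding rank one projections with constant functions.

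Every feasible $J$ has norm at most $\det J\le\Delta$, so the supremum is attained. Let $J$ attain it. We are maximizing the concave function $\log\det J$, and $\frac{1+\tau}2I$ is strictly feasible. The Karush–Kuhn–Tucker conditions are therefore necessary and sufficient. They give $\alpha_i\ge0$ and $\Lambda\succeq0$ with

$$J^{-1}+\Lambda=\sum_i\alpha_iu_iu_i^T,\qquad\Lambda(J-I)=0,\qquad\alpha_i(u_i^TJu_i-\tau)=0.\tag{7}$$

Discard the indices with $\alpha_i=0$, which only enlarges $\bigcap F_i$. The vectors $w_i=J^{1/2}u_i/\sqrt\tau$ then have unit length. Since $J^{1/2}\Lambda J^{1/2}=\Lambda$, we get $\sum\tau\alpha_iw_iw_i^T=I+\Lambda$. Put

$$\ell=2+\operatorname{tr}\Lambda,\qquad c_i=\tau\alpha_i/\ell,\qquad Q_i=I-w_iw_i^T.$$

Then

$$c:=\sum c_i=1+\frac1\ell\in\Big(1,\frac32\Big],\qquad\sum c_iQ_i=I-\frac\Lambda\ell\preceq I.$$

Let $\gamma_J$ be the centered Gaussian law with independent rows of covariance $J^{-1}$. Its density with respect to $\gamma$ is

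$$\rho=\Delta^{n/2}\exp\big(-\tfrac12\operatorname{tr}X(J-I)X^T\big).$$

Integrating out the depths along $u_i$ gives the corresponding density for the law of $XP_{u_i}$:

$$\rho_i=(\Delta/\tau)^{n/2}\exp\big(-\tfrac12\operatorname{tr}X(J^{1/2}Q_iJ^{1/2}-P_{u_i})X^T\big).$$

Under $\gamma_J$ the matrix $Z=XJ^{1/2}$ is standard Gaussian, and a function of $XP_{u_i}$ is a function of $ZQ_i$. Apply (6), with the projections acting on each row, to $g_i=\mathbf 1_{F_i}/\rho_i$. Since $\int g_i\,d\gamma_J=\gamma(F_i)$, we obtain

$$\int_{\bigcap F_i}\rho\prod_i\rho_i^{-c_i}\,d\gamma\le q^c.$$

Because $\sum c_iJ^{1/2}Q_iJ^{1/2}=J-\Lambda/\ell$, the integrand equals $\Delta^{n/2}(\Delta/\tau)^{-cn/2}\exp(-\frac12\operatorname{tr}XDX^T)$, where

$$D=\frac\Lambda\ell-I+\sum c_iP_{u_i}=\sum c_i\big(w_iw_i^T-u_iu_i^T\big).$$

The matrix $D$ has trace zero, so $|\operatorname{tr}XDX^T|\le\|D\|_F\,\omega(X)$. The norm $\|w_iw_i^T-u_iu_i^T\|_F$ is $\sqrt2$ times the sine of the angle between $u_i$ and $w_i$. This sine is at most $|J^{1/2}u_i-u_i|\le\Delta-1$. Hence

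$$\tfrac12\|D\|_F\le\tfrac{3\sqrt2}4\min(1,\Delta-1)\le2\sqrt{\log\Delta}\le\delta.$$

We conclude that

$$\int_{\bigcap F_i}e^{-\delta\omega}\,d\gamma\le\tau^{-n/2}\,q\,\big(q(\Delta/\tau)^{n/2}\big)^{c-1}.$$

The claim follows because $0<c-1\le\frac12$. □

**Proof of 7:** We use the $\epsilon$-net theorem (Haussler & Welzl 1987; Blumer *et al.* 1989). For a family of sets of bounded VC dimension, $O(\epsilon^{-1}\log\epsilon^{-1})$ independent samples meet every member of measure at least $\epsilon$, with probability at least $\frac34$.

Quadratic forms on $\mathbb R^3$ form a space of dimension six, so the sets $\Omega\cap\{u:u^T(J-\tau I)u>0\}$ have VC dimension at most six. Draw $T$ directions, and let $U$ consist of those that lie in $\Omega$. With probability at least $\frac12$, the sample is an $\epsilon$-net for these sets and $|U|\ge6$.

In that case every $J$ feasible for $U$ satisfies $\mu\{u:u^TJu\le\tau\}\ge s-2\epsilon$. Claim 5 gives $\Delta(U)\le\Psi_{s-2\epsilon}(\tau)$.

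By Carathéodory's theorem for cones, the conditions (7) for $U$ can be met with at most six nonzero $\alpha_i$. These conditions are sufficient for optimality, so some six elements of $U$ have the same value of $\Delta$ as $U$. A union bound over the six-element subsets of the sample shows that the required probability is at least $\frac12\binom T6^{-1}\ge T^{-6}$. □

## Appendix 2

Here we prove the estimates used in Section 4.

Let $E,V\subset\mathbb R^{\nu+3}$ have dimensions $p\in\{2,3\}$ and $3$, with $\nu\ge3$. If $E$ is fixed and $V$ is uniform, then $S=S(E,V)$ has the matrix beta distribution (Muirhead 1982, Section 3.3). In an orthonormal basis of $E$ its density on $0\prec S\prec I$ is

$$\frac{\Gamma_p(\frac{\nu+3}2)}{\Gamma_p(\frac\nu2)\,\Gamma_p(\frac32)}\ (\det S)^{(\nu-p-1)/2}\,\det(I-S)^{(2-p)/2}.$$

Here $\Gamma_p$ is the multivariate gamma function, and the leading constant has order $\nu^{3p/2}$. The eigenvalues $x_1\le\dots\le x_p$ have the same density multiplied by $\prod_{i<j}(x_j-x_i)$ and by a constant depending only on $p$. Their law is unchanged if instead $V$ is fixed and $E$ is uniform.

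**Proof of (i):** Take $p=2$ and bound $x_2-x_1$ by $b$. Integration over $x_1\le a$, $x_2\le b$ gives at most $C\nu^3\,b\,(ab)^{(\nu-1)/2}$, which is the stated bound. □

**Proof of (ii):** Take $p=3$. If $S(W,V)\preceq bI$ on some plane, then $x_2\le b$ by the min–max principle. Bound $x_2-x_1$ by $b$ and the other two differences by 1. The integrals over $x_1$ and $x_2$ together contribute at most $Cb^{\nu-2}$: each is at most $\int_0^bx^{(\nu-4)/2}(1-x)^{-1/2}dx$, and the substitution $x=by$ bounds this by $\pi b^{(\nu-2)/2}$. The integral over $x_3$ is at most $\pi$. □

**Proof of (iii):** Take $p=3$ and use $\det(I-S)^{-1/2}\ge1$. The substitution $S=K^{1/2}S'K^{1/2}$ has Jacobian $(\det K)^2$. The probability is therefore at least

$$C^{-1}\nu^{9/2}(\det K)^{\nu/2}\int_{0\prec S'\prec I}(\det S')^{(\nu-4)/2}\,dS'.$$

The integral equals $\Gamma_3(\nu/2)\Gamma_3(2)/\Gamma_3(\nu/2+2)$, which has order $\nu^{-6}$. □

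**Proof of (5):** Let $\phi(x)=\log\tau$, where $\tau$ is given by (2) with $\kappa=e^x$. Then $h=\frac n2\phi(2L/n)$ and $\phi(0)=0$. Up to $x_0=\log\frac1{3r^2}$ we have $\phi'(x)=r^2e^x/(1-r^2e^x)$, and from there on $\phi'=\frac12$. Thus $\phi'$ is continuous and at most $\frac12$, while $\phi''$ is bounded and vanishes beyond $x_0$. Consequently

$$|x\phi'(x)-\phi(x)|=\Big|\int_0^xy\,\phi''(y)\,dy\Big|\le C\min(x^2,1).$$

Treating $L$ and $n$ as real variables, we obtain

$$0\le\frac{\partial h}{\partial L}\le\frac12,\qquad\Big|\frac{\partial h}{\partial n}\Big|\le C\min\Big(\frac{L^2}{n^2},1\Big).$$

Lowering $n$ to $\nu=\min(n-7,\lceil L^2\rceil)$ therefore changes $h$ by $O(1)$. Raising $L$ to $L+13\log L$ then adds $O(\log L)$. □
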